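\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\poly}{\operatorname{poly}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\title{Tracking the Best Slate When Hidden Populations Arrive in Arbitrary Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of showing $k$ out of $K$ items to users from $r$ hidden populations, when the only feedback is whether the user clicked at all. The $T$ users arrive in an arbitrary order fixed in advance, and we compete with the best sequence of slates that changes $S$ times. We give an algorithm with regret $\poly(k,r,\log KT)\,(K+S)^{1/3}T^{2/3}$. The size of the catalogue and the number of changes add, so the optimal slate can be followed even if it changes before every item can be tried once. The bound involves no gap, condition number or approximation ratio, and it degrades linearly when the populations are only approximate. Its dependence on $K$ and $T$ is optimal for $S\le K\le T\le K^4$. The proof rests on a Nystr\"om-type completion of a moment tensor that varies over time.
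\end{abstract}

\section{Introduction}

In this work we ask whether the preferences of a heterogeneous population can be learned while its composition keeps changing. Our starting point is the model of Bhargava, Ganti and Nowak~\cite{bgn}. There, users are drawn independently from a fixed mixture of $r$ populations, are shown two of $K$ items, and reveal only whether they liked at least one. The no-click probabilities form a positive semidefinite matrix of rank at most $r$, which can be completed from $r$ adaptively chosen columns. With noisy feedback, the guarantees of~\cite{bgn} depend on spectral gaps and on the inverse of a principal submatrix. Slates of more than two items are left open there.

For example, consider an advertising engine with a million advertisements. The tastes of commuters, students and retirees are stable, but their proportions change from hour to hour, and so does the best slate. The engine sees far fewer than a million users in an hour. It would like to pay for learning the catalogue once, and then to pay for each change an amount that does not depend on the catalogue. However, it never sees which population a user belongs to, no stationary stretch is long enough to complete the matrix, and a new population may appear at any time and differ from the old ones on only a few items.

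We show that this goal can be met. Our contributions are the following.
\begin{enumerate}
\item For every slate size $k\ge2$ and every order of arrival fixed in advance, we obtain regret
\[
\poly(k,r,\log KT)\cdot (K+S)^{1/3}\,T^{2/3}
\]
against the best sequence of slates with $S$ changes (Theorem~\ref{thm:main} and Corollary~\ref{cor:main}). The benchmark is the exact optimum among roughly $K^k$ slates. Up to $K$ changes cost no more than learning one fixed slate.
\item We assume nothing about the preferences, frequencies or separation of the populations. The theorem applies to every sequence of users, with an additional term proportional to a known bound on its distance from rank $r$.
\item \textit{The main idea is that the approximation of a slate can be certified by tests that each involve one item, and that different items can be tested at different times.} In each window of time we test one random item at a random precision. Low rank implies that these scattered tests control the error of all slates at once, summed over time.
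\item We prove that $K^{1/3}T^{2/3}$ is necessary for $K\le T\le K^4$, even with no changes. We also prove that our bound is false against an adversary who reacts to the displayed slates (Section~\ref{sec:lower}).
\end{enumerate}
For arbitrary arrival orders, we know of no earlier regret bound against the exact optimum that is polynomial in $K$, $k$ and $r$, even when $S=0$. Nor do we know of one in which the populations are unknown and the cost of a change is free of polynomial dependence on $K$.

\textbf{Notation.} A \emph{slate} is a multiset of at most $k$ items, written as a sorted word $y=(y_1,\dots,y_{|y|})$. Its prefixes and suffixes are $y_{\le l}$ and $y_{>l}$. For $q\in[0,1]^K$ we write $q^y=\prod_l q(y_l)$, and we identify a slate with this monomial. For a polynomial $f$ in $q$, $[f]_y$ is the coefficient of $q^y$ and $\|f\|_1=\sum_y|[f]_y|$. Throughout, $K,T,k\ge2$ and $h=\lfloor k/2\rfloor$. The letters $c,C,C_1,C_2$ denote positive absolute constants.

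\section{Related Work}

Treating each slate as an arm, EXP3.S~\cite{exp3} has regret $\tilde O(\sqrt{K^k(S+1)T})$. Ranked bandits~\cite{rkj} and online submodular maximization~\cite{sg} avoid the factor $K^k$ for arbitrary users, but compete with only a $1-1/e$ fraction of the best fixed slate. Tracking versions keep this ratio~\cite{mio}. For unrestricted populations, finding the best slate can take on the order of $\binom Kk$ trials~\cite{sjr}. Work on low-rank bandits, such as~\cite{bgn,gmz,rank1}, assumes a stationary environment and has bounds that depend on the conditioning of the instance.

Several papers exploit hidden structure in a changing environment. Hazan et al.~\cite{hklm} study adversarial losses of low rank with full information and a fixed comparator. In non-stationary latent bandits~\cite{hong} the reward model is known or drawn from a known prior. Regime-switching bandits~\cite{regime} estimate it spectrally, under Markov dynamics and non-degeneracy conditions. Zheng et al.~\cite{zheng} consider comparators that return to a few arms, and obtain gains under bandit feedback when the losses are sparse. Duong et al.~\cite{duong} learn a subspace shared by an arbitrary sequence of linear bandit tasks, with known task boundaries and a cost per task that grows with the ambient dimension.

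Our proof borrows several ideas. Using diagonal entries to detect a new direction comes from~\cite{bgn}. Determining high moments from local relations among a few monomials is the principle behind flat extension theorems~\cite{cf}. Searching for bounded coefficients along a whole word, and enlarging a basis under a determinant potential, appear in the work of Golowich, Liu and Shetty on sequence models~\cite{gls}. We also use barycentric spanners~\cite{ak}, the counting argument for eluder dimension~\cite{rvr}, a randomly chosen level of precision as in multilevel Monte Carlo~\cite{rg}, and the Fixed-Share algorithm~\cite{hw}.

\section{Model for the slate tracking problem}

Before play begins, nature fixes $q_1,\dots,q_T\in[0,1]^K$. Here $q_t(i)$ is the probability that user $t$ ignores one display of item $i$. In round $t$ the algorithm displays a slate $Y_t$ and observes only a bit $X_t$, which equals $1$ if there is no click. Given the past and $Y_t$,
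\[
X_t\sim\operatorname{Bern}(\ell_t(Y_t)),\qquad \ell_t(y)=q_t^{\,y}.
\]
The regret against $S$ changes is
\[
R_S=\E\sum_{t=1}^T\ell_t(Y_t)-\min\sum_{t=1}^T\ell_t(y^*_t),
\]
where the minimum is over sequences of slates with $y^*_{t+1}\ne y^*_t$ for at most $S$ values of $t$.

We say that the users are \emph{within $\Delta$ of rank $r$} if some matrix $\bar L$ of rank at most $r$, indexed by rounds and slates, satisfies
\[
\sum_{t=1}^T\max_y|\ell_t(y)-\bar L_{t,y}|\le\Delta .
\]
If there are at most $r$ distinct users, we may take $\Delta=0$. The stochastic model of~\cite{bgn} is the case $k=2$ with these users in i.i.d.\ order. If all but $n_0$ users are within $\xi$ of one of $r$ profiles in each coordinate, we may take $\Delta=k\xi T+n_0$. If the users lie in a $d$-dimensional subspace, we may take $\Delta=0$ and $r=\binom{d+k}{k}$.

As in~\cite{bgn}, an item may be displayed twice, and the two displays are judged independently. When $q_t\in\{0,1\}^K$, as in the relevant-document model of~\cite{rkj}, a duplicate has no effect and can be deleted. Our results then apply to online maximum coverage with ordinary sets.

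\section{Low rank structure in our model}

\begin{proposition}\label{prop:rank}
Suppose the users are within $\Delta$ of rank $r$. There are numbers $\zeta_t\ge0$ with $\sum_t\zeta_t\le\Delta$, vectors $\va_t\in[-1,1]^r$, and a linear map $\vv$ from polynomials of degree at most $k$ to $\R^r$, such that
\[
\|\vv(f)\|_\infty\le2\|f\|_1,\qquad |f(q_t)-\langle\va_t,\vv(f)\rangle|\le\zeta_t\|f\|_1 .
\]
\end{proposition}
\begin{proof}
Let $\zeta_t$ be the largest error in row $t$ of $\bar L$. Replacing each row that has $\zeta_t>1$ by zero, we may assume $|\bar L_{t,y}|\le2$. Among the rows, choose a basis of the row space with maximum volume. By Cramer's rule, every row is a combination of the basis rows with coefficients $\va_t$ in $[-1,1]$. Let $\vv(f)$ list the inner products of the basis rows with the coefficient vector of $f$. Pad with zeros if the rank is below $r$.
\end{proof}

These objects appear only in the analysis. We divide time into \emph{windows} of $m$ rounds. For a window $w$, let $w[s]$ be its first $s$ rounds, and define the seminorm
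\[
\|f\|_w=\max_{1\le s\le m}\Big|\frac1m\sum_{t\in w[s]}f(q_t)\Big| .
\]
Put $\va_{w,s}=\frac1m\sum_{t\in w[s]}\va_t\in[-1,1]^r$ and $\zeta_w=\frac1m\sum_{t\in w}\zeta_t$. For $f$ of degree at most $k$,
\begin{equation}\label{eq:lin}
\Big|\,\|f\|_w-\max_s|\langle\va_{w,s},\vv(f)\rangle|\,\Big|\le\zeta_w\|f\|_1 .
\end{equation}
The quantity $\|f^2\|_w$ is the average of $f(q_t)^2$ over the window. Hence, by Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
\|f_1f_2\,g\|_w\le\|f_1^2\|_w^{1/2}\,\|f_2^2\|_w^{1/2}\sup_{q\in[0,1]^K}|g(q)| .
\end{equation}
This inequality is the form in which we use positive semidefiniteness.

\section{Deterministic completion from anchors}\label{sec:det}

Fix an integer $W\ge k$. An \emph{anchor set} $\cB$ is a set of at most $W$ slates, each of length at most $h$, that contains the empty slate. Anchors play the role of the selected columns in the Nystr\"om method.

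A \emph{chain} for a slate $y$ with $|y|\le h$ is a sequence of polynomials $P_0=1,P_1,\dots,P_{|y|}$. Each $P_l$ is a linear combination of anchors of length at most $l$, with $\|P_l\|_1\le W$. We think of $P_l$ as an approximation of $q^{y_{\le l}}$, and write $P(y)=P_{|y|}$. The \emph{defect} of link $l$ is
\[
D_l=q(y_l)P_{l-1}-P_l .
\]
The \emph{tests} of link $l$ are the polynomials
\[
\frac{D_l^2}{4W^2}\qquad\text{and}\qquad\frac{D_l\,q^bq^{b'}q^{b''}}{4W^2}\quad\text{for }b,b',b''\in\cB\text{ with } l+|b|+|b'|+|b''|\le k .
\]
Let $\cQ_i$ be the set of slates made of at most two copies of item $i$ together with four anchors, so that $|\cQ_i|\le3W^4$. Every test $f$ of link $l$ has degree at most $k$, satisfies $\|f\|_1\le1$, and is supported on $\cQ_{y_l}$. Thus a test involves only one item besides the anchors.

Suppose a chain has been chosen for every slate of length at most $h$. Since $3h\ge k$, any slate $y$ can be cut into three consecutive, possibly empty, pieces $y^1,y^2,y^3$ of length at most $h$. Fix such a cut and define the \emph{completion}
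\[
F_y=P(y^1)P(y^2)P(y^3).
\]
It satisfies $\|F_y\|_1\le W^3$. It is supported on the set $\cQ_0$ of slates made of three anchors, and $|\cQ_0|\le W^3$ does not depend on the catalogue.

The first lemma says that small tests imply an accurate completion of every slate. The error is linear in the size of the tests and does not grow exponentially along a chain.

\begin{lemma}\label{lem:sound}
Let $\delta_w\le1$ be the largest value of $\|f\|_w$ over all tests $f$ of the chosen chains. Then every slate $y$ satisfies $\|q^y-F_y\|_w\le16kW^5\delta_w$.
\end{lemma}

The second lemma says that when small tests are unattainable, the anchor set can be improved. For $\epsilon>0$ and $1\le l\le h$, let
\[
\Gamma_l=\frac{\epsilon^2}{4r}I+\sum_{b\in\cB,\ |b|\le l}\vv(q^b)\vv(q^b)^\top .
\]

\begin{lemma}\label{lem:complete}
For every slate $y$ with $|y|\le h$, at least one of the following holds.
\begin{enumerate}
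\item[(i)] Some chain for $y$ has $\|f\|_w\le\epsilon/2+2\zeta_w$ for all its tests $f$ and all windows $w$.
\item[(ii)] Adding all prefixes of $y$ to $\cB$ at least doubles $\det\Gamma_l$ for some $l$.
\end{enumerate}
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:det}.

\section{Algorithm for noisy feedback}

Our algorithm, TAPS (Tracking with Anchors and Probes), takes as input $r$, $\Delta$ and an accuracy $\epsilon=2^{-J}\in[1/T,1/2]$. It uses the parameters
\[
W=\lceil C_1k^2r\log(krKT)\rceil,\qquad m=\lceil C_2W^5/\epsilon^2\rceil,\qquad \eta=\frac1{mW^6},
\]
where $C_1$ and $C_2$ are sufficiently large. It also uses an allowance $\nu=\lceil48\Delta/(mK)+3\log_2(KT)\rceil$ for windows that contain atypical users. If $\Delta=0$, we set $\nu=0$ instead.

\textbf{Probes.} Each window independently receives a \emph{label} $(i,j)$. The item $i$ is uniform on $\{1,\dots,K\}$. Independently, the level $j\in\{1,\dots,J\}$ has probability $2^{-j}$ for $j<J$ and $2^{1-J}$ for $j=J$. Each round of the window is then a \emph{probe round} with probability $p_j=4^{j-J}/2$, in which case a uniform slate from $\cQ_i$ is displayed. For $y\in\cQ_i$ we form
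\[
\widehat L_{w,s}(y)=\frac{|\cQ_i|}{mp_j}\sum_{t\in w[s]}\mathbf 1\{t\text{ is a probe round and }Y_t=y\}\,X_t .
\]
We extend this linearly to polynomials, and estimate $\|f\|_w$ by $\max_s|\widehat L_{w,s}(f)|$. These estimates have accuracy $2^{-j}$. The random level lets frequent cheap probes find large errors quickly, while rare expensive probes find small ones.

\textbf{Validity.} A window labelled $(i,j)$ \emph{rejects} link $l$ of a chain for $y$ if $y_l=i$ and some test of that link has estimated seminorm above $2\cdot2^{-j}$. The algorithm runs in \emph{phases}, and the anchors are fixed during a phase. A chain is \emph{valid} if, for each link and each level $j$, at most $\nu$ completed windows of level $j$ in the current phase reject that link. At the start of a phase every chain is valid.

\begin{algorithm}[ht]
\caption{Tracking with Anchors and Probes (TAPS)}
\begin{algorithmic}[1]
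\STATE Let $\cB$ contain only the empty slate, and let $\pi_1$ be uniform over all slates.
\FOR{each of the $\lfloor T/m\rfloor$ windows}
\STATE If some slate of length at most $h$ has no valid chain, add the prefixes of one such slate to $\cB$ and start a new phase.
\STATE Choose a valid chain for every slate of length at most $h$. This fixes all $F_y$ for the window.
\STATE Draw the label $(i,j)$.
\FOR{each round $t$ of the window}
\STATE With probability $p_j$, display a uniform slate from $\cQ_i$ (probe round).\\
With probability $\epsilon$, display a uniform slate from $\cQ_0$ (anchor round).\\
With the remaining probability, display $Y_t\sim\pi_t$.
\STATE For every slate $y$, set $\hat\ell_t(y)=\frac{|\cQ_0|}{\epsilon}[F_y]_{Y_t}X_t$ in an anchor round, and $\hat\ell_t(y)=0$ otherwise.
\STATE Let $\tilde\pi(y)\propto\pi_t(y)e^{-\eta\hat\ell_t(y)}$ and $\pi_{t+1}=(1-\frac1T)\tilde\pi+\frac1T\pi_1$.
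\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Any leftover rounds are played arbitrarily. If line 3 would make $|\cB|$ exceed $W$, the algorithm skips it and uses arbitrary chains for that window. The next lemma shows that this is unlikely to happen.

\subsection{Regret of the TAPS algorithm}

Assume that the users are within $\Delta$ of rank $r$. Appendix~\ref{app:event} defines an event $\mathcal E$ of probability at least $1-3/T$, on which the probes are accurate and well spread. The remaining proofs are in Appendices~\ref{app:phases}--\ref{app:main}.

\begin{lemma}\label{lem:phases}
On $\mathcal E$, line 3 is never skipped and there are at most $W$ phases.
\end{lemma}

The next lemma is the central step. The quantity $\delta_w$ is a maximum over the tests of \emph{all} items, although only one item is probed in window $w$ and the maximizing item may change from window to window.

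\begin{lemma}\label{lem:surprise}
On $\mathcal E$, we have $m\sum_w\delta_w\le CW^5(\epsilon T+Km+\Delta)$.
\end{lemma}

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that, for every sequence of users within $\Delta$ of rank $r$ and simultaneously for all $S\ge0$, TAPS satisfies
\[
R_S\le\big(kr\log(KT)\big)^{c}\left(\epsilon T+\frac{K+S}{\epsilon^2}+\Delta\right).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Given $S$, a suitable choice of $\epsilon$ gives
\[
R_S\le\poly(k,r,\log KT)\big((K+S)^{1/3}T^{2/3}+\Delta\big).
\]
A single choice of $\epsilon$ gives $R_S\le\poly(k,r,\log KT)\,(K^{1/3}T^{2/3}+\Delta)$ for all $S\le K$.
\end{corollary}
\begin{proof}
Take $\epsilon$ within a factor of two of $((K+S)/T)^{1/3}$, or of $(K/T)^{1/3}$ for the second claim. If this number exceeds $1/2$, use $R_S\le T$.
\end{proof}

Thus the average regret is at most $\alpha$ once $T\ge(K+S)\alpha^{-3}\poly(k,r,\log KT)$ and $\Delta=0$. The average time between changes needs to be only polylogarithmic in $K$ and $T$.

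\textbf{Computation.} When $\Delta=0$, finding valid chains can be made a convex problem. The tests that are linear in $D_l$ already give convex constraints. For the test $D_l^2$ only $s=m$ matters, and its value is a quadratic form in the coefficients of $D_l$ whose true matrix is positive semidefinite. Replace the estimated matrix by a positive semidefinite one within $2^{-j}/2$ of it entrywise. On $\mathcal E$ such a matrix exists and is within $2^{-j}$ of the truth, which is all that the analysis uses. The chain in Lemma~\ref{lem:complete}(i) meets every constraint with inverse-polynomial slack. The running time is then polynomial in $K^k$, $r$ and $T$, and in particular it is polynomial for pairs. Time polynomial in $k$ should not be expected, since the problem contains maximum coverage. We make no efficiency claim for $\Delta>0$.

\section{Lower bounds}\label{sec:lower}

\begin{proposition}\label{prop:static}
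For every $k\ge2$ there is $c_k>0$ with the following property. For all $K$ large enough in terms of $k$, all $T$, and every algorithm, some sequence with at most $2k$ distinct users forces
\[
R_0\ge c_k\min\{T,\ K^{1/3}T^{2/3},\ K\sqrt T\}.
\]
If an item may not be displayed twice, the bound improves to $c_k\min\{T,K\sqrt T\}$.
\end{proposition}

Since $R_S\ge R_0$, Corollary~\ref{cor:main} is optimal up to logarithms for fixed $k$ and $r\ge2k$ whenever $S\le K\le T\le K^4$.

The sum $K+S$ reflects the fact that populations recur. Suppose instead that new populations may be introduced at each change. Apply Proposition~\ref{prop:static} to $S+1$ blocks in turn, regarding the earlier blocks as part of the algorithm's randomness. This gives regret of order $(K(S+1))^{1/3}T^{2/3}$ when the block length is between $K$ and $K^4$.

It is also essential that the order of arrival does not react to the algorithm.

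\begin{proposition}\label{prop:adaptive}
Let $k=2$, let $K$ be large enough, and let $T\ge K$ and $S=\lceil100T/K\rceil$. An adversary who has two populations and sees the past slates can force expected regret at least $cK^{1/4}T^{3/4}$ against a sequence with $S$ changes.
\end{proposition}

At $T=K^2$ this is $K^{7/4}$, whereas Corollary~\ref{cor:main} gives $\tilde O(K^{5/3})$. Both propositions are proved in Appendix~\ref{app:lower}.

\section{Conclusions}

We have shown that a few hidden populations suffice to track the exactly optimal slate from one bit per user, with the cost of the catalogue paid only once. Three questions remain. We do not know the optimal dependence on $S$ when $S\gg K$. Our polynomial in $k$ and $r$ has high degree, and we have not tried to reduce it. Finally, the algorithm needs upper bounds on $r$ and $\Delta$, and it would be useful to adapt to both.

\appendix

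\section{Completion from anchors: Proofs of Lemmas~\ref{lem:sound} and~\ref{lem:complete}}\label{app:det}

\begin{proof}[Proof of Lemma~\ref{lem:sound}]
Write $\delta=\delta_w$. For a slate $x$ with $|x|\le h$, telescoping along its chain gives
\begin{equation}\label{eq:tel}
E(x):=q^x-P(x)=\sum_{l=1}^{|x|}D_l\,q^{x_{>l}} .
\end{equation}
Every defect satisfies $\|D_l^2\|_w\le4W^2\delta$, and monomials lie in $[0,1]$. By the triangle inequality for the root mean square over the window, $\|E(x)^2\|_w^{1/2}\le2hW\sqrt\delta$.

Now write
\[
q^y-F_y=E(y^1)\,q^{y^2}q^{y^3}+P(y^1)\,E(y^2)\,q^{y^3}+P(y^1)P(y^2)\,E(y^3).
\]
By~\eqref{eq:tel}, this is a sum of at most $k$ terms of the form $D_l\,g_1g_2g_3$. Each $g_n$ is either $q^{x_n}$ or $P(x_n)$ for a slate $x_n$ of length at most $h$, and $l+|x_1|+|x_2|+|x_3|=|y|\le k$.

In such a term, replace the factors $q^{x_n}$ by $P(x_n)$ one at a time. All factors are bounded by $W$ on $[0,1]^K$. By~\eqref{eq:cs}, each replacement changes the term by a polynomial of seminorm at most
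\[
2W\sqrt\delta\cdot2hW\sqrt\delta\cdot W^2=4hW^4\delta .
\]
After at most three replacements we reach $D_lP(x_1)P(x_2)P(x_3)$. Since $P(x_n)$ uses only anchors of length at most $|x_n|$, this is a combination of tests of link $l$ with total absolute weight at most $4W^5$. Summing over the terms, $\|q^y-F_y\|_w\le k(12hW^4+4W^5)\delta\le16kW^5\delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $\lambda=\epsilon^2/(4r)$ and $\vv_l=\vv(q^{y_{\le l}})$. Suppose first that $\vv_l^\top\Gamma_l^{-1}\vv_l>1$ for some $l$. Then $y_{\le l}$ is not already an anchor, since $\Gamma_l\succeq\vv_l\vv_l^\top$ in that case. Adding it at least doubles $\det\Gamma_l$, and adding the other prefixes cannot decrease the determinant. So (ii) holds.

Otherwise, set $P_l=\sum_bc_bq^b$, where $b$ ranges over anchors of length at most $l$ and $c_b=\vv(q^b)^\top\Gamma_l^{-1}\vv_l$. Then
\[
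\vv_l-\vv(P_l)=\lambda\Gamma_l^{-1}\vv_l,\qquad \sum_bc_b^2+\lambda\|\Gamma_l^{-1}\vv_l\|_2^2=\vv_l^\top\Gamma_l^{-1}\vv_l\le1 .
\]
Hence $\|P_l\|_1\le\sqrt W$ and $\|\vv_l-\vv(P_l)\|_2\le\sqrt\lambda$. By Proposition~\ref{prop:rank}, for every $t$,
\[
|q_t^{\,y_{\le l}}-P_l(q_t)|\le\sqrt{r\lambda}+2W\zeta_t=\epsilon/2+2W\zeta_t .
\]
The same bound holds trivially for $l=0$. Since
\[
D_l=(q^{y_{\le l}}-P_l)-q(y_l)(q^{y_{\le l-1}}-P_{l-1}),
\]
we obtain $|D_l(q_t)|\le\epsilon+4W\zeta_t$. Also $|D_l|\le2W$, so every test of link $l$ satisfies $|f(q_t)|\le|D_l(q_t)|/(2W)\le\epsilon/2+2\zeta_t$. Averaging over a window gives (i).
\end{proof}

\section{The event $\mathcal E$}\label{app:event}

Call a window \emph{$j$-clean} if $\zeta_w\le2^{-j}/4$, and \emph{$j$-dirty} otherwise. Since $\sum_w\zeta_w\le\Delta/m$, at most $2^{j+2}\Delta/m$ windows are $j$-dirty. Put
\[
\theta_j=4\cdot2^{-j},\qquad M_j=\lceil CK2^j(\nu+r\log(KT))\rceil .
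\]
For $\vu\in\R^r$ and an interval $I$ of windows, define
\[
A_j(I,\vu)=\{w\in I:\ w\text{ is $j$-clean and }\max_s|\langle\va_{w,s},\vu\rangle|>\theta_j\}.
\]
These sets are not random, because the users are fixed in advance. Let $\mathcal E$ be the event that the following three statements hold.
\begin{enumerate}
\item[(E1)] In every window, with label $(i,j)$, each $\widehat L_{w,s}(y)$ for $y\in\cQ_i$ is within $2^{-j}/4$ of $\frac1m\sum_{t\in w[s]}\ell_t(y)$.
\item[(E2)] For every $(i,j)$, at most $\nu$ of the $j$-dirty windows have label $(i,j)$.
\item[(E3)] For every $(i,j)$, $I$ and $\vu$, if $|A_j(I,\vu)|\ge M_j$, then more than $\nu$ windows of $A_j(I,\vu)$ have label $(i,j)$.
\end{enumerate}
We check that each statement fails with probability at most $1/T$.

For (E1), condition on the history before the window and on its label. Then $\widehat L_{w,s}(y)$ is an unbiased sum of independent variables in $[0,\beta]$, with total mean at most $1$, where
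\[
\beta=\frac{|\cQ_i|}{mp_j}\le\frac{6\cdot4^{-j}}{C_2W}.
\]
Its variance is at most $\beta$. By Bernstein's inequality, the failure probability is at most $2\exp(-cC_2W)$. Take a union bound over at most $3TW^4$ triples $(w,s,y)$.

For (E2), there are no dirty windows if $\Delta=0$. Otherwise, a label $(i,j)$ has probability at most $2^{1-j}/K$, so the count has mean at most $8\Delta/(mK)\le\nu/6$. A Chernoff bound gives failure probability at most $2^{-\nu}\le(KT)^{-3}$ for each of the $KJ$ labels.

For (E3), fix $I$ and $j$. The set $A_j(I,\vu)$ is determined by the signs of at most $2T$ affine functions of $\vu\in\R^r$, so it takes at most $(4T+1)^r$ values. For a set of size at least $M_j$, the number of windows labelled $(i,j)$ is binomial with mean at least $C(\nu+r\log(KT))$. It falls below half its mean with probability at most $(KT)^{-Cr/8}$. A union bound over the sets, intervals and labels finishes the argument.

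By (E1), the estimated seminorm of every test $f$ supported on $\cQ_i$ is within $2^{-j}$ of $\|f\|_w$, because $\|f\|_1\le1$. This holds for all such tests at once, including those chosen after the window ends.

\section{Number of phases: Proof of Lemma~\ref{lem:phases}}\label{app:phases}

Suppose a slate $y$ satisfies Lemma~\ref{lem:complete}(i). In a $j$-clean window, every test of that chain has seminorm at most $\epsilon/2+2^{-j}/2\le2^{-j}$. By (E1), no $j$-clean window of level $j$ rejects a link. By (E2), the chain is valid.

Therefore, whenever line 3 finds a slate with no valid chain, alternative (ii) holds. Adding its prefixes increases
\[
\Phi=\sum_{l=1}^h\log_2\det(\Gamma_l/\lambda),\qquad\lambda=\epsilon^2/(4r),
\]
by at least one, and adds between $1$ and $h$ anchors.

Consider the first addition that would make $|\cB|$ exceed $W$. Including it, there are at least $W/h$ additions and at most $2W$ anchors. Since $\|\vv(q^b)\|_2^2\le4r$ and $\epsilon\ge1/T$, bounding each determinant by the trace gives
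\[
W/h\le\Phi\le hr\log_2(1+32rWT^2).
\]
This is false when $C_1$ is large enough. So line 3 is never skipped, and the number of phases is at most the final value of $|\cB|\le W$. \qed

\section{Total size of the tests: Proof of Lemma~\ref{lem:surprise}}

Fix a phase and a level $j$. Call a window of the phase \emph{surprising} if it is $j$-clean and $\delta_w>5W2^{-j}$. We claim that there are at most $WM_j$ surprising windows.

For a surprising window $w$, choose a test $f$ with $\|f\|_w=\delta_w$, belonging to a link with item $i$, and let $\vu_w=\vv(f)$. Then $\|\vu_w\|_2^2\le4r$. By~\eqref{eq:lin}, one of the vectors $\va_{w,s}$, which we call $\mathbf x_w$, satisfies
\begin{equation}\label{eq:big}
|\langle\mathbf x_w,\vu_w\rangle|>W\theta_j .
\end{equation}
Let $I$ consist of the earlier windows of the phase. Every $w'\in A_j(I,\vu_w)$ has $\|f\|_{w'}>3\cdot2^{-j}$, again by~\eqref{eq:lin}. If such a window has label $(i,j)$, then by (E1) it rejects the link. The chain is valid at window $w$, so at most $\nu$ such windows exist. By (E3),
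\begin{equation}\label{eq:few}
|A_j(I,\vu_w)|<M_j .
\end{equation}

Distribute the surprising windows, in order of time, among $M_j$ buckets. Put $w$ in a bucket all of whose current members $w'$ satisfy $|\langle\mathbf x_{w'},\vu_w\rangle|\le\theta_j$. Such a bucket exists by~\eqref{eq:few}.

For one bucket, let $\Sigma=\frac{\theta_j^2}{4r}I_r+\sum_{w'}\mathbf x_{w'}\mathbf x_{w'}^\top$, summed over its current members. When $w$ joins a bucket with fewer than $W$ members, we have $\vu_w^\top\Sigma\vu_w\le W\theta_j^2$. By~\eqref{eq:big} and Cauchy--Schwarz,
\[
\mathbf x_w^\top\Sigma^{-1}\mathbf x_w\ge\frac{\langle\mathbf x_w,\vu_w\rangle^2}{\vu_w^\top\Sigma\vu_w}\ge1 .
\]
Thus $\det\Sigma$ at least doubles. If the bucket reached $W$ members, then $\|\mathbf x_{w'}\|_2^2\le r$ would give $2^W\le(1+4rW/\theta_j^2)^r$. This is false for large $C_1$, which proves the claim.

Summing over the at most $W$ phases and adding the dirty windows,
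\[
\#\{w:\delta_w>5W2^{-j}\}\le W^2M_j+2^{j+2}\Delta/m\qquad(1\le j\le J).
\]
Since $\delta_w\le1$, grouping the windows by the dyadic size of $\delta_w$ gives
\[
m\sum_w\delta_w\le5W\epsilon T+\sum_{j=1}^J10W2^{-j}\big(mW^2M_j+2^{j+2}\Delta\big).
\]
Finally, $J\le W$, and the definitions of $M_j$ and $\nu$ give $m2^{-j}M_j\le C(KmW+\Delta)$. The lemma follows. \qed

\section{Regret of TAPS: Proof of Theorem~\ref{thm:main}}\label{app:main}

We may assume $m\le T$, since otherwise the bound exceeds $T$. We first discard the leftover rounds. We then replace the comparator, in each window, by the slate it uses at the start of that window. These steps cost at most $(S+1)m$ and do not increase the number of changes. Call the new comparator $y^*_t$.

A round is a probe round with probability at most $\sum_{j\le J}2^{1-j}p_j\le2\epsilon$, and an anchor round with probability $\epsilon$. Hence
\begin{equation}\label{eq:start}
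R_S\le(S+1)m+3\epsilon T+\E\sum_t\big(\langle\pi_t,\ell_t\rangle-\ell_t(y^*_t)\big).
\end{equation}
Let $\tilde\ell_t(y)=F_y(q_t)$, using the completion in force at round $t$. We bound the regret for $\tilde\ell_t$, and then the effect of replacing $\ell_t$ by $\tilde\ell_t$.

\textbf{Regret for the completed losses.} Given the past, $\hat\ell_t(y)$ has mean $\tilde\ell_t(y)$. The vector $\hat\ell_t$ is nonzero with probability at most $\epsilon$, and $\|\hat\ell_t\|_\infty\le W^6/\epsilon$. In particular $\eta\|\hat\ell_t\|_\infty\le1$. Using $e^{-x}\le1-x+x^2$ for $|x|\le1$, we get for every slate $y$
\[
\log\frac{\pi_{t+1}(y)}{\pi_t(y)}\ge\eta\big(\langle\pi_t,\hat\ell_t\rangle-\hat\ell_t(y)\big)-\eta^2\|\hat\ell_t\|_\infty^2-\frac2T .
\]
There are $N\le(K+1)^k$ slates, and $1/(NT)\le\pi_t(y)\le1$. Sum this inequality over each interval on which the comparator is constant, and take expectations. This gives
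\begin{equation}\label{eq:fs}
\E\sum_t\big(\langle\pi_t,\tilde\ell_t\rangle-\tilde\ell_t(y^*_t)\big)\le\frac{(S+1)\log(NT)+2}{\eta}+\frac{\eta TW^{12}}{\epsilon}\le CW^7(S+1)m+W\epsilon T .
\end{equation}

\textbf{Completion error.} Let $e_w=\max_y\|q^y-F_y\|_w$. Every partial sum of $\ell_t-\tilde\ell_t$ from the start of window $w$ has maximum norm at most $me_w$. The comparator is constant on the window, so its error there is at most $me_w$.

For the algorithm, let $V_w$ be the sum of $\|\pi_{t+1}-\pi_t\|_1$ over consecutive rounds of $w$. Summation by parts gives
\[
\Big|\sum_{t\in w}\langle\pi_t,\ell_t-\tilde\ell_t\rangle\Big|\le me_w(1+V_w).
\]
The update rule implies
\[
\|\pi_{t+1}-\pi_t\|_1\le e^{2\eta\|\hat\ell_t\|_\infty}-1+2/T\le7\eta\|\hat\ell_t\|_\infty+2/T .
\]
Conditionally on the history up to line 4 of the window, it follows that $\E V_w\le7\eta mW^6+2m/T\le9$. That history determines $e_w$, because the chains have been chosen and the users were fixed in advance. So the total expected completion error, for the algorithm and the comparator together, is at most $11m\,\E\sum_we_w$.

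Lemma~\ref{lem:sound} holds for any choice of chains, so $e_w\le16kW^5\delta_w$ always. On $\mathcal E$ we apply Lemma~\ref{lem:surprise}. Off $\mathcal E$, which has probability at most $3/T$, we use $m\sum_w\delta_w\le T$. Therefore
\begin{equation}\label{eq:err}
11m\,\E\sum_we_w\le CW^{11}(\epsilon T+Km+\Delta).
\end{equation}
Combining~\eqref{eq:start}, \eqref{eq:fs} and~\eqref{eq:err} with $m=O(W^5/\epsilon^2)$ proves the theorem. \qed

\section{Lower bounds: Proofs of Propositions~\ref{prop:static} and~\ref{prop:adaptive}}\label{app:lower}

\begin{proof}[Proof of Proposition~\ref{prop:static}]
Constants in this proof may depend on $k$. Let $R$ be the worst-case value of $R_0$ over sequences with at most $2k$ distinct users. If the users are i.i.d.\ from $2k$ populations, then $R$ also bounds the expected regret against the slate of least mean loss.

Split the items into $k$ nearly equal groups. Each user independently draws a uniform pair $(\sigma,s)\in\{1,\dots,k\}\times\{\pm1\}$. In the \emph{null} instance, $q(i)=1/4$ on group $\sigma$ and $q(i)=3/4$ elsewhere. A slate $y$ with $n_g$ entries from group $g$ has mean loss
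\[
\frac1k\Big(\frac34\Big)^{|y|}\sum_g3^{-n_g}.
\]
By the inequality of arithmetic and geometric means, the minimizers are exactly the \emph{balanced} slates, which have every $n_g=1$. All other slates are worse by a constant. So under the null, unbalanced slates are displayed $O(R)$ times in expectation.

For an alternative instance, choose $i^*$ and $j^*$ uniformly from the first two groups. Add $s\theta$ to $q(i^*)$ and subtract $s\theta$ from $q(j^*)$, where $\theta\le1/8$. The mean loss of a slate is an even polynomial in $\theta$, so it changes by $O(\theta^2)$. It is unchanged unless at least two entries of the slate lie in $\{i^*,j^*\}$. A balanced slate containing both items improves by at least $4^{-k}\theta^2$. For small $\theta$, every other slate is worse than these by at least $4^{-k}\theta^2$.

A fixed slate contains both special items with probability $O(K^{-2})$, and at least one with probability $O(K^{-1})$. The mean loss of every nonempty slate is bounded away from $0$ and $1$. By the chain rule, the Kullback--Leibler divergence from the null transcript to the alternative one, averaged over $(i^*,j^*)$, is
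\[
O\big(\theta^4(T/K^2+R/K)\big).
\]
Take $\theta^2=c\min\{1,K/\sqrt T,\sqrt{K/R}\}$ with $c$ small. By Pinsker's inequality, the expected fraction of rounds that contain both special items is at most $1/2$ under the alternative, on average over $(i^*,j^*)$. Hence $R\ge4^{-k}\theta^2T/2$, which rearranges to the first claim.

If no item may be repeated, only slates containing both special items contribute to the divergence. The term $R/K$ disappears, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:adaptive}]
Choose an item $i^*$ uniformly. Population $s\in\{\pm1\}$ has $q(i^*)=1/2+s\theta$, where $\theta\le1/4$, and $q(i)=1/2$ for all other items. The adversary starts with a uniform sign. It draws a fresh uniform sign after each of the first $S$ rounds in which $i^*$ is displayed. Let $n^*$ be the total number of rounds in which $i^*$ is displayed.

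Each of the first $S$ such rounds meets a sign independent of the algorithm's history. So the feedback in these rounds has the same conditional law as for $\theta=0$, except on the slate $(i^*,i^*)$, whose mean loss increases by $\theta^2$. The event $\{n^*>S\}$ is determined before the feedback of the next such round. The divergence between the transcripts stopped at that point is $O(S\theta^4)$.

When $\theta=0$, Markov's inequality gives $\Pr(n^*>S)\le2T/(KS)\le1/50$. Take $\theta=cS^{-1/4}$ with $c$ small. By Pinsker's inequality, $\Pr(n^*>S)\le1/25$ under the actual adversary. Hence $\E n^*\le S+T/25\le T/10$ for large $K$. The algorithm loses at least $1/4$ in a round without $i^*$, and at least $1/4-\theta$ otherwise. Its expected total loss is therefore at least $T/4-\theta T/10$.

The comparator displays $(i^*,i^*)$ when $s=-1$, and a fixed pair of other items when $s=1$. It changes at most $S$ times. The event that a given draw is in force at round $t$ is independent of the value of that draw, so the sign in each round is uniform. The comparator's expected loss is thus $T/4-(\theta-\theta^2)T/2\le T/4-\theta T/4$. The expected regret is at least $3\theta T/20=\Omega(K^{1/4}T^{3/4})$.
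\end{proof}

\end{document}
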